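# The Exact Worst-Case Order of Linear Controllers for Data-Based Synchronization of Heterogeneous Single-Output Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many dynamic variables are needed to synchronize heterogeneous linear agents with a leader of order $n_0$. Standard designs use $n_0$ of them in every agent. We consider scalar outputs, an observable leader without stable modes, and controllable followers with solvable regulator equations. The controllers are linear, time-invariant and internally stabilizing. They read the states of their neighbors and may depend on the graph. First, we show that controllers of order $q$ can synchronize every such leader-rooted network if and only if $n_0\le (q+1)(q+2)/2$. Hence, about $\sqrt{2n_0}$ variables per agent are sufficient and, in the worst case, necessary. The controllers can be computed from noise-free data of full rank. Then, for single-input followers with a common order $n\le n_0/2$ and common zeros, we determine the least total controller order on each bidirectional graph up to an absolute constant factor. An explicit example illustrates the construction.

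## I. INTRODUCTION

In the output synchronization problem, agents with different dynamics must reproduce the output of a leader that most of them cannot observe. The usual solution gives each follower a copy of the leader dynamics, either as a reference generator [2], [3] or as an internal model [4]. Part of this copy may be supplied by the agent's own dynamics [5]. In all these designs, the controller order grows linearly with the leader order $n_0$.

Data-based methods have removed the need for models while keeping this architecture, from the design in [6] to the recent one in [7]. Lopez and Müller [1] used the continuous-time fundamental lemma of [8] to dispense with the leader model as well. They synchronize identical agents with static gains, but use $n_0$ dynamic variables per agent in the heterogeneous case. They leave open when their static approach extends to heterogeneous agents.

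This contrast leads to the question of how many dynamic variables heterogeneity requires. For a single system, Luenberger showed that one linear functional of the state can be estimated by an observer whose order is the observability index minus one [9]. Sufficient conditions for distributed functional observers are given in [10]. To our knowledge, the least order needed to synchronize arbitrary heterogeneous agents has not been determined.

In this paper, we determine it exactly for scalar outputs and internally stabilizing linear time-invariant controllers. Fix an observable leader without stable modes. Consider all leader-rooted networks of controllable followers with solvable regulator equations and relative degree at least $r$, where $r=1$ imposes no restriction. We prove that each of these networks can be synchronized by controllers of order at most $q$ if and only if

$$
n_0\le n^\star(q,r):=r+\frac{q(q+3)}{2}.\tag{1}
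$$

For instance, a leader that generates a constant and ten sinusoids has $n_0=21$. Five variables per agent then always suffice, and four do not. The gains depend on a spanning tree of the graph and are obtained from the same data as in [1]. The lower bound holds even if all models are known.

The networks that attain the lower bound contain agents with different unstable zeros. For single-input agents with a common order $n\le n_0/2$ and common zeros, we prove a second result. On every bidirectional graph, the least total order equals a sum of covering numbers of the graph, up to absolute constants.

Our local controllers are functional observers in the sense of [9]. The new difficulty is that the few states of each observer must also carry enough information for all agents downstream. The lower bound builds on the classical count of finite and infinite zeros [11]. The upper bound in the second result adapts the zero-skew clock trees of Charikar et al. [12], whose length is likewise governed by covering numbers.

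Section II formulates the problem. Sections III and IV prove the sufficiency and the necessity of (1), and Section IV also gives bounds for vector outputs. Section V treats agents with common zeros. Sections VI and VII contain an example and the conclusions.

## II. PRELIMINARIES

### A. Notation

We write $\partial=d/dt$, and $M^\dagger$ for the pseudoinverse of $M$. The space of real polynomials of degree less than $k$ is $\mathcal P_k$. A rational function is *stable* if it has no pole in the closed right half-plane. Its degree is that of its numerator minus that of its denominator. The degree of a rational matrix is the largest degree of its entries.

### B. The synchronization problem

Consider $N$ followers and a leader,

$$
\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\qquad \dot x_0=A_0x_0,\quad y_0=C_0x_0,\tag{2}
$$

with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. The outputs are scalar, except in Section IV-B. Follower $i$ has *relative degree at least* $r$ if $C_iA_i^jB_i=0$ for $0\le j\le r-2$.

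The agents are the nodes $0,\dots,N$ of a directed graph. The set $\mathcal N_i$ consists of $i$ and the nodes from which $i$ receives information. Follower $i$ is *pinned* if $0\in\mathcal N_i$.

**Assumption 1.** Every follower can be reached from the leader by a directed path.

**Assumption 2.** The pair $(C_0,A_0)$ is observable, and no eigenvalue of $A_0$ has negative real part.

**Assumption 3.** Every pair $(A_i,B_i)$ is controllable, and there are matrices $\Pi_i,\Gamma_i$ with

$$
A_i\Pi_i+B_i\Gamma_i=\Pi_iA_0,\qquad C_i\Pi_i=C_0.\tag{3}
$$

A controller of order $q_i$ has a state $\zeta_i\in\mathbb R^{q_i}$. With $\xi_i=\operatorname{col}(x_i,\zeta_i)$ and $\xi_0=x_0$, it takes the form

$$
\dot\zeta_i=\sum_{j\in\mathcal N_i}L_{ij}\xi_j,\qquad u_i=\sum_{j\in\mathcal N_i}K_{ij}\xi_j.\tag{4}
$$

This class contains the static controllers of [1] and the model-based dynamic controllers on which [1, Section IV] is built. Each agent transmits only functions of its state. Instantaneous relaying is excluded, since it would make $x_0$ available to all agents.

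**Problem 1.** Find controllers (4) such that the closed-loop matrix of the followers is Hurwitz and $y_i-y_0\to0$ for all $i$ and all initial conditions.

### C. Data-based representation

As in [1], let $U_i,X_i,\dot X_i,Y_i$ contain noise-free samples of $u_i,x_i,\dot x_i,y_i$. The data have *full rank* if $X_0$ and all matrices $\operatorname{col}(U_i,X_i)$ have full row rank. The first condition is assumed in [1, Theorem 3]. The second is ensured by the piecewise constant persistently exciting inputs of order $n_i+1$ used there [8]. For such data,

$$
[B_i\;\;A_i]=\dot X_i\operatorname{col}(U_i,X_i)^\dagger,\quad C_i=Y_iX_i^\dagger,\quad A_0=\dot X_0X_0^\dagger,\quad C_0=Y_0X_0^\dagger.\tag{5}
$$

Thus the least controller order is the same with data as with models. Below, the system matrices may be read as abbreviations for (5).

### D. Steady states

Write the closed loop as $\dot\xi_i=\sum_{j\in\mathcal N_i}F_{ij}\xi_j$. The following fact is standard.

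**Lemma 1.** Let Assumption 2 hold, and let the closed-loop matrix of the followers be Hurwitz. There are unique matrices $\Xi_i$, with $\Xi_0=I$, such that

$$
\Xi_iA_0=\sum_{j\in\mathcal N_i}F_{ij}\Xi_j,\qquad i=1,\dots,N.\tag{6}
$$

Problem 1 is solved if and only if $[C_i\;\;0]\,\Xi_i=C_0$ for all $i$.

*Proof.* The Sylvester equation (6) involves disjoint spectra, so it has a unique solution, and $\xi_i-\Xi_ix_0\to0$. Since $A_0$ has no stable eigenvalue, $([C_i\;\;0]\Xi_i-C_0)e^{A_0t}$ tends to zero only if it vanishes. ∎

Let $\chi$ be the characteristic polynomial of $A_0$. By observability, $f\mapsto C_0f(A_0)$ identifies the ring

$$
\mathcal R=\mathbb R[s]/(\chi)
$$

with $\mathbb R^{1\times n_0}$. The row $C_0$ becomes $1$, and right multiplication by $A_0$ becomes multiplication by $s$. A matrix with $n_0$ columns becomes a column of elements of $\mathcal R$. We also write $\mathcal P_k$ for the image of $\mathcal P_k$ in $\mathcal R$.

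A signal has *steady state* $f\in\mathcal R$ if its difference from $f(\partial)y_0$ tends to zero. Polynomials coprime with $\chi$ are invertible in $\mathcal R$. In particular, every stable rational function defines an element of $\mathcal R$.

## III. DATA-BASED SYNCHRONIZATION WITH LOW-ORDER CONTROLLERS

We first decide which functions of the leader state should be stored at each depth of a spanning tree. Then we design controllers that realize a perturbed version of this choice.

### A. A result on polynomial subspaces

For a subspace $V$ of a quotient of $\mathbb R[s]$, define $V^{[0]}=\{0\}$ and

$$
V^{[l]}=V+sV+\dots+s^{l-1}V.
$$

**Definition 1 (Staircase).** Let $q\ge1$, let $\varphi$ be monic of degree $(q+1)(q+2)/2$, and put $\mathcal S=\mathbb R[s]/(\varphi)$. A subspace $V\subseteq\mathcal S$ is a *staircase* if $1\in V$, $s^q\notin V^{[q]}$, and

$$
\dim V^{[l+1]}-\dim V^{[l]}=q+1-l,\qquad l=0,\dots,q.\tag{7}
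$$

A staircase has dimension $q+1$ and satisfies $V^{[q+1]}=\mathcal S$. The next lemma shows that this structure can be passed from one agent to the next.

**Lemma 2.** A staircase exists. For every staircase $V$, there are $f_0,\dots,f_{q+1}\in\mathcal S$, with $f_0=1$ and $f_{q+1}=0$, such that $sf_j-f_{j+1}\in V$ for $j=0,\dots,q$ and $Z=\operatorname{span}\{f_0,\dots,f_q\}$ is a staircase.

*Proof.* For existence, take $\sigma=s-a$ with $a$ real and $\varphi(a)\ne0$. Put

$$
e_j=\tfrac12 j(j+1)-\tfrac12 q(q+1),\qquad V=\operatorname{span}\{\sigma^{e_0},\dots,\sigma^{e_q}\}.
$$

The powers $\sigma^e$ with $e_0\le e\le q$ form a basis of $\mathcal S$. They split into consecutive runs, where run $j$ starts at $e_j$ and has length $j+1$. For $l\le q+1$, the space $V^{[l]}$ is spanned by the first $\min(l,j+1)$ elements of each run $j$. This gives (7). Since $e_q=0$, we have $1\in V$. Moreover, $V^{[q]}$ contains $1,\dots,\sigma^{q-1}$ but not $\sigma^q$, so $s^q\notin V^{[q]}$.

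Now let $V$ be any staircase, and define

$$
N_l=\{g\in V: s^lg\in V^{[l]}\},\qquad M_l=N_l+\operatorname{span}\{1\},\qquad l=0,\dots,q.
$$

The spaces $N_l$ are nested. Each is the kernel of the surjection $g\mapsto s^lg$ from $V$ onto $V^{[l+1]}/V^{[l]}$, so $\dim N_l=l$. Since $1\notin N_q$, we have $\dim M_l=l+1$ and $M_q=V$.

Because $V^{[q+1]}=\mathcal S$, we can write

$$
s^{q+1}=\sum_{l=0}^q s^lg_l,\qquad g_l\in V.\tag{8}
$$

Any element of $N_l$ may be added to $g_l$, because the change can be compensated in $g_0,\dots,g_{l-1}$. We use this freedom for $l=q,q-1,\dots,1$ to obtain

$$
V=M_{l-1}+\operatorname{span}\{g_l,\dots,g_q\}.
$$

Indeed, suppose that $V=M_l+\operatorname{span}\{g_{l+1},\dots,g_q\}$, as is the case for $l=q$. The space $H=M_{l-1}+\operatorname{span}\{g_{l+1},\dots,g_q\}$ is then a hyperplane of $V$ that does not contain $N_l$. Hence $g_l$ can be moved out of $H$. The cases $l=q$ and $l=1$ yield

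$$
g_q\notin M_{q-1},\qquad V=\operatorname{span}\{1,g_1,\dots,g_q\}.\tag{9}
$$

Define $f_0=1$ and $f_{j+1}=sf_j-g_{q-j}$. Then $f_{q+1}=0$ by (8). By (9), $Z+sZ=Z+V$, and induction gives

$$
Z^{[l+1]}=Z+V^{[l]}.\tag{10}
$$

For $j\le q$, we have $f_j\in s^j+V^{[j]}$. Also $s^j\notin V^{[j]}$, since otherwise $s^q\in V^{[q]}$. Therefore $f_j\in V^{[j+1]}\setminus V^{[j]}$. It follows from (10) that

$$
\dim Z^{[l+1]}=\dim V^{[l]}+q+1-l=\dim V^{[l+1]},\qquad l=0,\dots,q,
$$

so $Z$ satisfies (7).

Finally, suppose that $s^q\in Z^{[q]}$. By (10), $s^q\equiv\alpha f_q+\beta f_{q-1}$ modulo $V^{[q-1]}$ for some real $\alpha,\beta$. Reduction modulo $V^{[q]}$ gives $\alpha=1$. Modulo $V^{[q-1]}$, we have $f_q\equiv s^q-s^{q-1}g_q$ and $f_{q-1}\equiv s^{q-1}$. Thus $s^{q-1}(g_q-\beta)\in V^{[q-1]}$. This means $g_q\in M_{q-1}$, contrary to (9). ∎

**Lemma 3.** Let (1) hold. There are elements $f_{D,j}\in\mathcal R$, for $D\ge1$ and $0\le j\le q+1$, with $f_{D,0}=s^{r-1}$ and $f_{D,q+1}=0$, such that the spaces $V_0=\mathcal R$ and $V_D=\mathcal P_r+\operatorname{span}\{f_{D,1},\dots,f_{D,q}\}$ satisfy

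$$
sf_{D,j}-f_{D,j+1}\in V_{D-1}\quad(0\le j\le q),\qquad V_D^{[q+1]}=\mathcal R.\tag{11}
$$

*Proof.* If $q=0$, then $\mathcal P_r=\mathcal R$ and the claim is immediate. Let $q\ge1$. Both properties in (11) pass to quotient rings. After multiplying $\chi$ by a power of $s$, we may therefore assume that $\deg\chi=n^\star(q,r)$.

Write $\chi=s^{r-1}\varphi+\rho$ with $\rho\in\mathcal P_{r-1}$. Then $\varphi$ has the degree required in Definition 1. Let $\iota:\mathcal S\to\mathcal R$ multiply the representative of least degree by $s^{r-1}$. We have $\mathcal R=\mathcal P_{r-1}+\iota(\mathcal S)$. Moreover, $s\,\iota(f)-\iota(sf)$ is a real multiple of $s^{r-1}\varphi=-\rho$, so it lies in $\mathcal P_{r-1}$.

For a subspace $V\subseteq\mathcal S$ that contains $1$, put $\widehat V=\mathcal P_{r-1}+\iota(V)$. Then $\mathcal P_r\subseteq\widehat V$ and $\widehat V+s\widehat V=\widehat{V+sV}$. Hence $\widehat V^{[q+1]}=\mathcal R$ for every staircase $V$. Apply Lemma 2 repeatedly, and let $f_{D,j}$ be the image under $\iota$ of the element $f_j$ obtained in step $D$. These elements satisfy (11). ∎

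### B. Structure of the controllers

The next lemma reduces the design to followers with one input.

**Lemma 4.** Under Assumptions 2 and 3, there is a feedback $u_i=J_ix_i+k_i\tilde u_i$, with $\tilde u_i$ scalar, after which follower $i$ still satisfies Assumption 3. A relative degree of at least $r$ is preserved.

*Proof.* Omit the index $i$. By Heymann's lemma [13], $(A+BJ,Bk)$ is controllable for some $(J,k)$. Define $b(s)=C\operatorname{adj}(sI-A-BJ)Bk$.

Let $A_0e=\lambda e$ with $e\ne0$. For any $J$ such that $\lambda$ is not an eigenvalue of $A+BJ$, (3) gives

$$
C(\lambda I-A-BJ)^{-1}B\,(\Gamma-J\Pi)e=C_0e\ne0.
$$

Hence $b(\lambda)\ne0$ for some real $(J,k)$. Controllability and the conditions $b(\lambda)\ne0$ each exclude the zero set of a nonzero polynomial in $(J,k)$. They can therefore be met together.

In controller canonical form, the resulting system has state $(\theta,\dots,\partial^{n-1}\theta)$, with $a(\partial)\theta=\tilde u$ and $y=b(\partial)\theta$. Since $b$ is invertible in $\mathcal R$, (3) is solved by $\Pi=\operatorname{col}(1,\dots,s^{n-1})/b$ and $\Gamma=a/b$. Finally, $C(A+BJ)^j=CA^j$ for $j\le r-1$, which proves the last claim. ∎

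From now on, $(A_i,B_i,C_i)$ denotes this single-input system. Its numerator $b_i$ has degree at most $n_i-r$.

Since $b_i$ may have unstable roots, we control an auxiliary output. By controllability, there is a row $\tilde C_i$ with numerator $c_i(s+1)^{n_i-r}$. Choose $c_i$ so large that $b_i+\tau c_i(s+1)^{n_i-r}$ is Hurwitz of degree $n_i-r$ for all $\tau\ge1$. With one value of $\tau$ for all agents, define

$$
\hat C_i=C_i+\tau\tilde C_i,\qquad \eta_i=\hat C_ix_i,\qquad w_i=\hat C_i\Pi_i=1+\tau\tilde C_i\Pi_i.\tag{12}
$$

For $\tau\ge1$, the output $\eta_i$ has relative degree exactly $r$ and stable zero dynamics. Its desired steady state is $w_i$.

Fix a spanning tree rooted at the leader, and let $\pi(i)$ be the parent of $i$. The leader transmits $v_0=x_0$, and follower $i$ transmits

$$
v_i=\operatorname{col}(\eta_i,\dots,\partial^{r-1}\eta_i,\zeta_{i,1},\dots,\zeta_{i,q}).
$$

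No differentiation is involved, because $\partial^j\eta_i=\hat C_iA_i^jx_i$ for $j<r$.

Fix a monic Hurwitz polynomial $d$ of degree $r+q$, and write it as $d=s^{r+q}+\sum_{l=0}^qs^ld_l$ with $d_l\in\mathcal P_r$. With the conventions $\zeta_{i,0}=\partial^{r-1}\eta_i$ and $\zeta_{i,q+1}=0$, the controller is

$$
\dot\zeta_{i,j}=\zeta_{i,j+1}-d_{q-j}(\partial)\eta_i+G_{i,q-j}\,v_{\pi(i)},\qquad j=0,\dots,q,\tag{13}
$$

where the $G_{i,l}$ are real row vectors. For $j=0$, the left-hand side is $\hat C_iA_i^rx_i+\hat C_iA_i^{r-1}B_iu_i$, so this equation defines $u_i$. The other $q$ equations are the controller dynamics. Thus (13) has the form (4) and order $q$.

### C. Computation of the gains

Let $W_i$ be the desired steady state of $v_i$, with $W_0=I$. According to (13), it is $W_i=\operatorname{col}(w_i,\dots,s^{r-1}w_i,\omega_{i,1},\dots,\omega_{i,q})$, where

$$
\omega_{i,0}=s^{r-1}w_i,\qquad \omega_{i,j+1}=s\,\omega_{i,j}+d_{q-j}w_i-G_{i,q-j}W_{\pi(i)}.\tag{14}
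$$

The last equation of (13) requires $\omega_{i,q+1}=0$. Put $G_i=[G_{i,0}\;\cdots\;G_{i,q}]$ and $\mathcal O_j=\operatorname{col}(W_j,W_jA_0,\dots,W_jA_0^q)$. The requirement is then the linear equation

$$
G_i\,\mathcal O_{\pi(i)}=w_i\,d(A_0).\tag{15}
$$

We must choose a solution of (15) that keeps the same equation solvable for all descendants of $i$. To this end, put $\bar W_0=I$ and $\bar W_D=\operatorname{col}(1,\dots,s^{r-1},f_{D,1},\dots,f_{D,q})$. By Lemma 3, there is a real row $\bar G_D=[\bar G_{D,0}\;\cdots\;\bar G_{D,q}]$ such that

$$
\bar G_{D,q-j}\bar W_{D-1}=sf_{D,j}-f_{D,j+1}+d_{q-j},\qquad j=0,\dots,q.\tag{16}
$$

A follower at depth $D$ receives $W_{\pi(i)}$ from its parent and sets

$$
G_i=\bar G_D+\bigl(w_id(A_0)-\bar G_D\mathcal O_{\pi(i)}\bigr)\bigl(\mathcal O_{\pi(i)}^\top\mathcal O_{\pi(i)}\bigr)^{-1}\mathcal O_{\pi(i)}^\top.\tag{17}
$$

It then computes $W_i$ from (14) and passes it to its children.

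**Theorem 1.** Let Assumptions 1–3 hold, let all followers have relative degree at least $r$, and let $n_0\le n^\star(q,r)$. For all but finitely many $\tau\ge1$, the gains (17) are well defined and the controllers (13), of order $q$, solve Problem 1. They can be computed from any data of full rank.

*Proof.* We show by induction on the depth $D$ of $i$ that $G_i$ and $W_i$ are rational functions of $\tau$ without a pole at $\tau=0$, and that $W_i=\bar W_D$ at $\tau=0$. The induction starts from $W_0=\bar W_0$.

At $\tau=0$, the rows of $\mathcal O_{\pi(i)}$ span $V_{D-1}^{[q+1]}=\mathcal R$. Hence $\det(\mathcal O_{\pi(i)}^\top\mathcal O_{\pi(i)})$ is a rational function of $\tau$ that is finite and nonzero at $0$. Thus (17) and (14) are rational and have no pole there.

At $\tau=0$, we also have $w_i=1$. By (16), the recursion (14) with the gain $\bar G_D$ then gives $\omega_{i,j}=f_{D,j}$ for all $j$. Since $f_{D,q+1}=0$, this gain solves (15), and the correction in (17) vanishes. Therefore $W_i=\bar W_D$ at $\tau=0$, which completes the induction.

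There are finitely many followers, and none of the above determinants vanishes identically. Hence, for all but finitely many $\tau$, every gain (17) is defined and satisfies (15). Fix such a value $\tau\ge1$.

To prove stability, set $v_{\pi(i)}=0$. Eliminating $\zeta_i$ from (13) gives $d(\partial)\eta_i=0$. Each $\zeta_{i,j}$ is a linear combination of $\eta_i$ and its derivatives, so $v_i\to0$. The zero dynamics of $\eta_i$ are stable, so $x_i\to0$ as well. Thus every $F_{ii}$ is Hurwitz. The closed-loop matrix is block triangular along the tree, and is therefore Hurwitz.

Finally, by (3), (14) and (15), the signals $x_i=\Pi_ix_0$, $u_i=\Gamma_ix_0$ and $\zeta_{i,j}=\omega_{i,j}x_0$ satisfy both (2) and (13). Along this solution, $y_i=y_0$. Every solution with the same leader trajectory converges to it. All matrices used in the design are given by (5). ∎

The next section shows that no controller of the form (4) improves on (1).

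## IV. OPTIMALITY OF THE CONTROLLER ORDER

### A. Scalar outputs

Fix a set $\mathcal Z$ of $n_0$ positive numbers that are not eigenvalues of $A_0$. We use two kinds of followers:

$$
\text{plain: }\ \partial^ry=u,\qquad\quad \text{type }z\in\mathcal Z:\ \ \partial^{r+1}\theta=u,\quad y=(\partial-z)\theta.
$$

Both are realized as chains of integrators. They have relative degree $r$ and satisfy Assumption 3.

Arrange them in a directed tree with levels $0,\dots,r+q$. Level $0$ consists of one plain follower, called the root, which is the only pinned agent. Every follower above the last level has one plain child and one child of each type $z\in\mathcal Z$.

**Theorem 2.** Let Assumption 2 hold and let $n_0>n^\star(q,r)$. For the network just described, no controllers (4) of order at most $q$ solve Problem 1.

*Proof.* Suppose that such controllers exist. The closed loop is block triangular, so every $F_{ii}$ is Hurwitz. Regard the state of the root, which has at most $r+q$ entries, as an input to the rest of the tree.

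For a path $i_0,i_1,\dots,i_j$ that starts at the root, let $h_l(s)$ be the transfer row from this input to $y_{i_l}$. Define

$$
E_j=\operatorname{col}(h_1-h_0,\dots,h_j-h_{j-1}),\qquad \Delta_j=\prod_{l=1}^j\det(sI-F_{i_li_l}).
$$

We use three facts.

(a) All rows $h_l$ are stable, $h_0$ is a nonzero constant, and $\deg h_l\le-(r+l-1)$ for $l\ge1$. Indeed, the map from the state of a parent to that of its child is strictly proper. The map to the child's input is proper, and the child has relative degree $r$.

(b) If $i_l$ has type $z$, then $h_l(z)=0$. This holds because $h_l$ is $s-z$ times the stable transfer row to $\theta$.

(c) Every minor of $\operatorname{col}(E_j,h_j)$ becomes a polynomial when multiplied by $\Delta_j$. Indeed, this matrix is realized on the states of $i_1,\dots,i_j$. By the Schur complement formula, each such product is the determinant of a system matrix.

Define $\kappa_1=r+q$ and $\kappa_{j+1}=\kappa_j+q+1-j$. Summing the positive increments gives

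$$
\kappa_j\le r+q+\tfrac12q(q+1)=n^\star(q,r)<n_0\quad\text{for all }j.\tag{18}
$$

We construct a path that satisfies the following property at each step $j$.

(P) $E_j$ has full row rank over $\mathbb R(s)$, and $\deg(\Delta_j\mu)\le\kappa_j$ for every $j\times j$ minor $\mu$ of $E_j$.

For $j=1$, take the plain child of the root. By (a), $h_1-h_0$ is nonzero and proper, so (P) holds.

Now let (P) hold for $j$, and suppose that $h_j$ is not in the row space of $E_j$ over $\mathbb R(s)$. Then $j<r+q$, so $i_j$ has children. Let $h_\circ$ be the transfer row of its plain child.

*Case 1: $h_\circ-h_j$ is not in the row space of $E_j$.* Extend the path by the plain child. Then $E_{j+1}$ has full row rank. Its last row has degree at most $-(r+j-1)$, and $\deg\Delta_{j+1}\le\deg\Delta_j+r+q$. Expansion along the last row bounds the degrees in (P) by

$$
\kappa_j+(r+q)-(r+j-1)=\kappa_{j+1}.
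$$

*Case 2: $h_\circ-h_j$ is in the row space of $E_j$.* The matrix $\operatorname{col}(E_j,h_j)$ has a nonzero minor of size $j+1$. By (c), (P) and the properness of $h_j$, its product with $\Delta_j$ is a polynomial of degree at most $\kappa_j<n_0$. Hence $\operatorname{col}(E_j(z),h_j(z))$ has full row rank for some $z\in\mathcal Z$.

Extend the path by the child of type $z$. By (b), $E_{j+1}(z)=\operatorname{col}(E_j(z),-h_j(z))$, so $E_{j+1}$ has full row rank. By the hypothesis of this case, its maximal minors do not change if the last row is replaced by $h_{j+1}-h_\circ$. Both of these rows belong to level $j+1$, so their difference has degree at most $-(r+j)$. This compensates for the additional state of the child, and the degrees in (P) are at most

$$
\kappa_j+(r+q+1)-(r+j)=\kappa_{j+1}.
$$

In both cases, (P) holds for $j+1$. The rank cannot exceed $r+q$, so we reach an index $j$ for which (P) holds and $h_j$ lies in the row space of $E_j$. Let $\mu$ be a nonzero $j\times j$ minor of $E_j$. Cramer's rule gives

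$$
\mu\,h_j=\alpha E_j\tag{19}
$$

for a stable rational row $\alpha$.

Let $\Xi$ be the steady state of the root. Solving (6) along the path shows that $h_l\Xi$ is the steady state of $y_{i_l}$. By Lemma 1, $h_l\Xi=1$ in $\mathcal R$ for all $l$, and hence $E_j\Xi=0$. Applying (19) to $\Xi$ gives $\mu=0$ in $\mathcal R$, that is, $C_0\mu(A_0)=0$. Therefore $\chi$ divides the nonzero polynomial $\Delta_j\mu$. This contradicts (P) and (18). ∎

Theorems 1 and 2 together give the main result.

**Corollary 1.** Fix a scalar-output leader that satisfies Assumption 2, and integers $r\ge1$ and $q\ge0$. Problem 1 is solvable with controllers of order at most $q$ for every network that satisfies Assumptions 1 and 3, and whose followers have relative degree at least $r$, if and only if (1) holds.

In particular, static controllers always suffice if and only if $n_0\le r$. For $n_0\ge r$, the least order that always suffices is

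$$
\left\lceil\frac{\sqrt{8(n_0-r)+9}-3}{2}\right\rceil.
$$

**Remark 1.** The tree in Theorem 2 is large, but $n_0+1$ followers already force square-root growth. Keep only the root and its children of types $z\in\mathcal Z$, and let $V$ be the span of the entries of $\Xi$. Let $d_z$ be the closed-loop characteristic polynomial of the child of type $z$.

The transfer row to its variable $\theta$ has degree at most $-(r+1)$. Multiplied by $d_z$, it is thus a polynomial row of degree at most $q$. The steady state of $\theta$ is $1/(s-z)$, so $d_z/(s-z)\in V^{[q+1]}$. Since $d_z(z)\ne0$, we obtain

$$
1/(s-z)\in V^{[q+1]}+\mathcal P_{r+q+1}.
$$

These $n_0$ fractions form a basis of $\mathcal R$, while $V$ is spanned by $\mathcal P_r$ and at most $q$ further elements. Hence $n_0\le r+(q+1)^2$.

**Remark 2.** Theorem 1 is consistent with the internal model principles of [2] and [14]. The necessary condition of [2] corresponds to (3), which we assume. The principle in [14] concerns regulation that persists under parameter perturbations. Like the feedforward design in [1], ours relies on exact data.

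### B. Vector outputs

For a fixed number of inputs and outputs, the order of growth remains a square root.

**Theorem 3.** Let $y_i\in\mathbb R^p$, let Assumption 2 hold, and let $\nu$ be the degree of the minimal polynomial of $A_0$.

(i) If Assumptions 1 and 3 hold and all $m_i\le m$, then controllers of order at most $(p+m)\lceil\sqrt\nu\,\rceil$ solve Problem 1.

(ii) If $(q+p)(q+p+1)/2<\nu$, then order $q$ is insufficient for some network with $m_i=p$ that satisfies Assumptions 1 and 3.

*Proof.* For (i), put $k=\lceil\sqrt\nu\,\rceil$, $M=A_0+I$ and $W=\operatorname{col}(C_0,C_0A_0^k,\dots,C_0A_0^{k(k-1)})$. Along a spanning tree, run $\dot v_i=-v_i+v_{\pi(i)}$ with $v_0=Wx_0$. This takes $pk$ states. At depth $D$, we have $v_i-WM^{-D}x_0\to0$.

By observability, the rows of $WM^{-D-l}$, $0\le l<k$, span $\mathbb R^{1\times n_0}$. Choose $K_i$ with $A_i-B_iK_i$ Hurwitz, and write $\Gamma_i+K_i\Pi_i=\sum_{l<k}L_lWM^{-D-l}$. Then

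$$
u_i=-K_ix_i+\sum_{l<k}L_l(\partial+1)^{-l}v_i
$$

solves Problem 1. The last term can be realized by a stable filter with $m_i(k-1)$ states.

For (ii), observability implies that, for a generic $c\in\mathbb R^p$, the row $c^\top C_0$ is annihilated only by multiples of the minimal polynomial of $A_0$. Change the output coordinates so that $c^\top y$ is the first output.

Take the tree of Theorem 2 with $r=1$ and with $q+p-1$ in place of $q$. Append to each follower $p-1$ independently actuated integrators for the remaining outputs. These integrators can be counted as controller states for the first output. The proof of Theorem 2 applies with $\nu$ in place of $n_0$, where a stable function $f$ acts on steady-state rows by $w\mapsto wf(A_0)$. It yields a nonzero polynomial of degree at most $n^\star(q+p-1,1)<\nu$ that annihilates $c^\top C_0$, which is impossible. ∎

## V. SYNCHRONIZATION OF AGENTS WITH COMMON ZEROS

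The proof of Theorem 2 exploits differences between the zeros of the agents. We now remove these differences and determine the cost of an individual graph.

In this section, every link between two followers is bidirectional, and distances are measured without regard to edge directions. Let $\gamma_l$ be the least size of a set $S$ of followers such that every follower is within distance $l$ of $S\cup\{0\}$. The sequence $\gamma_l$ is nonincreasing.

**Theorem 4.** Let Assumptions 1–3 hold, with scalar outputs and bidirectional links between followers. Let all followers have one input, the same order $n\le n_0/2$, and the same numerator $b=C_i\operatorname{adj}(sI-A_i)B_i$ up to nonzero constant factors. The least value $Q$ of $\sum_iq_i$ over all solutions of Problem 1 satisfies

$$
\frac1{63}\sum_{l=1}^{n_0}\gamma_l\;\le\;Q\;\le\;8\sum_{l=1}^{n_0}\gamma_l.
$$

*Proof.* In scaled controller canonical form, $y_i=b(\partial)\theta_i$, and the input assigns $\partial^n\theta_i$. By (3), $b$ is invertible in $\mathcal R$. Synchronization means that $\theta_i$ has steady state $1/b$.

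*Upper bound.* Put $\phi_k=(s+1)^{n+k}/b$ for $k\in\mathbb Z$. Any $n_0$ consecutive elements $\phi_k$ span $\mathcal R$. A node *holds* $\phi_k$ if a linear function of its state has this steady state. The leader holds all of them.

A first-order filter $1/(s+1)$ turns $\phi_k$ into $\phi_{k-1}$. Suppose that a node holds $\phi_k$ and has a directed walk of length at most $L$ to follower $i$. Then $L$ filters along the walk, with any surplus placed at $i$, make $i$ hold $\phi_{k-L}$.

Let $2^J\le n_0<2^{J+1}$, and let $S_j$ attain $\gamma_{2^j}$ for $j=0,\dots,J$. Assign each node to a nearest member of $S_J\cup\{0\}$. Call a member *served* once we have made it hold all $\phi_k$. Initially, only the leader is served.

While an unserved member remains, Assumption 1 gives an edge from a node assigned to a served member to a node assigned to an unserved member $i$. By bidirectionality, there is a directed walk of length at most $2^{J+1}+1$ from that served member to $i$. Place filters along this walk, followed by $n_0-1$ more at $i$. Then $i$ holds $n_0$ consecutive elements $\phi_k$ and is served. This costs at most $2^{J+2}$ states per member of $S_J$.

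Next, take $j=J-1,\dots,0$. Each member of $S_j$ is within distance $2^{j+1}$ of a member of $S_{j+1}\cup\{0\}$, which holds $\phi_{2^{j+2}-2}$. With $2^{j+1}$ filters, it obtains $\phi_{2^{j+1}-2}$.

At the end, every member of $S_0$ holds $\phi_0$. Each follower reads this signal from itself or from a neighbor, and sets $(\partial+1)^n\theta_i$ equal to it. The closed loop is a cascade of stable systems and solves Problem 1. Its total controller order is at most

$$
\sum_{j=0}^J2^{j+2}\gamma_{2^j}\le8\sum_{l=1}^{n_0}\gamma_l.
$$

*Lower bound.* Take a solution of total order $Q$. Let $V_i$ be the span of the entries of $b\,\Xi_i$, and put $V(S)=\sum_{i\in S}V_i$. For each follower, Lemma 1 gives

$$
\mathcal P_n\subseteq V_i,\qquad \dim V_i\le n+q_i,\qquad sV_i\subseteq V(\mathcal N_i).
$$

Consequently,

$$
\mathcal P_{n+l}\subseteq V(S)\quad\text{if $S$ contains the ball of radius $l$ around a follower.}\tag{20}
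$$

Since $n<n_0$, every such ball of radius one contains the leader or a follower with $q_i>0$. Thus $\gamma_1\le Q$.

We now group the nodes at increasing scales. Let $T_0$ contain all nodes. For $j\ge1$, let $T_j$ be a maximal subset of $T_{j-1}$ that contains the leader and has pairwise distances at least $4^j$. Map each point of $T_{j-1}$ to a nearest point of $T_j$. Composing these maps partitions the nodes into *clusters* of level $j$, each with its center in $T_j$.

Every node is at distance less than $4^{j+1}/3$ from its center of level $j$. Each cluster also contains the ball of radius $4^j/6$ around its center $y$. Indeed, for $j\ge1$, a node in this ball has its center of level $j-1$ at distance less than $4^j/3+4^j/6=4^j/2$ from $y$. That center is therefore mapped to $y$.

Put $\Lambda=n_0-n$ and $t_j=\min(\lfloor4^j/6\rfloor,\Lambda)$. By (20), we may define

$$
\Phi_j=\sum_S\dim\bigl(V(S)/\mathcal P_{n+t_j}\bigr)\ge0,
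$$

where $S$ ranges over the $|T_j|-1$ clusters of level $j$ that do not contain the leader. Clearly $\Phi_0\le Q$.

Each of these clusters is a union of clusters of level $j-1$ that do not contain the leader. Subadditivity of dimension modulo $\mathcal P_{n+t_{j-1}}$ gives

$$
\Phi_j+(t_j-t_{j-1})(|T_j|-1)\le\Phi_{j-1}.\tag{21}
$$

If $t_{j-1}<l\le t_j$, then $4^{j-1}<6l$ and hence $4^{j+1}/3<32l$. Therefore $|T_j|-1\ge\gamma_{32l}$. Summing (21) over $j$ yields $\sum_{l=1}^{\Lambda}\gamma_{32l}\le Q$. Since $n_0\le32\Lambda+31$, we conclude that

$$
\sum_{l=1}^{n_0}\gamma_l\le31\gamma_1+32\sum_{l=1}^{\Lambda}\gamma_{32l}\le63\,Q.\qquad∎
$$

**Remark 3.** On a square grid, $\gamma_l=O(1+N/l^2)$, and $\gamma_l=0$ for $l\ge2\sqrt N$. Under the conditions of Theorem 4, the average controller order on such a grid is thus bounded by an absolute constant, whatever the order of the leader.

## VI. EXAMPLE

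Consider the four followers in [1, Section V], with the spanning tree $0\to1$, $1\to2$, $1\to3$, $3\to4$. Each has state $(y_i,\dot y_i,\ddot y_i)$, and its input assigns $\partial^3y_i$. Hence $r=3$. The leader used there has order two, so Theorem 1 shows that static controllers suffice.

Now let the leader generate a parabola plus a sinusoid, with $\chi=s^3(s^2+1)$. Since $n_0=5=n^\star(1,3)$, one dynamic variable per agent is enough, whereas the design in [1] uses five. The followers have no zeros, so we can take $\eta_i=y_i$.

With $e_i=y_i-y_{\pi(i)}$, choose $u_i$ and $\zeta_i$ according to

$$
\partial^3y_i=\zeta_i+\zeta_{\pi(i)}-4\ddot e_i-6\dot e_i-4e_i,\qquad
\dot\zeta_i=\begin{cases}-e_i&\text{at odd depth},\\ \zeta_{\pi(i)}-\ddot y_{\pi(i)}-e_i&\text{at even depth}.\end{cases}
$$

The pinned agent evaluates $\zeta_0=(\partial^3-\partial^4-\partial^2)y_0$ from $x_0$. Every local closed loop has characteristic polynomial $(s+1)^4$.

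Put $f_{\rm o}=s^4+s^2$ and $f_{\rm e}=s^3-s^4-s^2$. Modulo $\chi$,

$$
f_{\rm o}+f_{\rm e}=s^3,\qquad sf_{\rm o}=0,\qquad sf_{\rm e}=f_{\rm o}-s^2.
$$

Hence $y_i=y_0$ is a closed-loop solution, with $\zeta_i=f_{\rm o}(\partial)y_0$ at odd depth and $\zeta_i=f_{\rm e}(\partial)y_0$ at even depth. All solutions converge to it. Each controlled follower has only four states, so none of them contains a copy of the leader.

## VII. CONCLUSIONS

We determined the exact worst-case order of internally stabilizing linear time-invariant controllers for the synchronization of heterogeneous single-output agents. Under Assumptions 1–3, order $q$ always suffices if and only if $n_0\le(q+1)(q+2)/2$, and the controllers follow from noise-free data of full rank. For single-input agents with common zeros and a common order $n\le n_0/2$, covering numbers determine the least total order on each bidirectional graph up to absolute constants.

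The gains depend on a spanning tree, and we have not bounded their size or their sensitivity to noise. These questions remain open, as does the exact threshold for vector outputs.
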